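# Can MLPs Be Trained to Learn In-Context? It Takes $N^{\Theta(1/\varepsilon)}$ Prompts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios and Furuya showed that MLPs, like transformers, can approximate any continuous function of a context and a query. They suggested that the transformer's advantage must then arise in training. *Does it, and how large is it?* We prove that it **does**, and that the gap exceeds every fixed power of the context length $N$. Consider estimating a Lipschitz statistic of $N$ scalar tokens to accuracy $\varepsilon$. Under noisy minibatch gradient descent from Gaussian initialization, $\mathrm{poly}(1/\varepsilon)$ pretraining prompts suffice for a transformer. The best MLP, of any depth, width and activation, needs $N^{\Theta(1/\varepsilon)}$. We also determine which in-context maps such MLPs can learn from a number of prompts independent of $N$, with or without noise. They are exactly the maps that depend on the context only through its mean and covariance.

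## 1 Introduction

An in-context map sends a distribution of tokens and a query to a prediction. Transformers approximate all continuous in-context maps (Furuya et al., 2024). Kratsios and Furuya (2025) proved that multilayer perceptrons (MLPs) do so too, at each fixed context length. They concluded that the success of transformers should be attributed to something else, such as inductive bias or training stability, and left this explanation unproved.

The separations known so far are linear in the context length, which is also the cost of reading the context. They leave open whether an MLP could always catch up by training somewhat longer. We therefore ask

$$\textit{“How much pretraining does an MLP need to do in-context what a transformer does?”}\tag{Q}$$

Our main result (Theorem 1) answers (Q), up to the constant in the exponent, for a basic class of problems. The tokens are i.i.d. numbers in $[-1,1]$, and the model must predict a $1$-Lipschitz function of the next token. A transformer reaches accuracy $\varepsilon$ after $\mathrm{poly}(1/\varepsilon)$ prompts. With the same training method, MLPs need $N^{\Theta(1/\varepsilon)}$ prompts. Before that point they do essentially no better than a model that never sees the context.

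The hard instance consists of two tasks that do not depend on $N$. An MLP with $O(N/\varepsilon)$ ReLU neurons solves it, so the obstacle lies entirely in training.

### 1.1 Secondary Contributions

Theorem 3 is a dichotomy for all continuous in-context maps, and its lower bound needs no gradient noise. Maps determined by the mean, the covariance and the query are learned by MLPs from a number of prompts independent of $N$. Every other map costs $N^{\Omega(1)}$ prompts. Transformers have no such restriction (Proposition 4).

Theorem 5 gives a separation with unbounded exponent for Adam and arbitrary i.i.d. initializations. Under the usual hardness conjecture for sparse parities, it also covers noiseless training.

The main tool is Proposition 9. It shows that bounded statistics can barely distinguish a randomly rotated product measure from a Gaussian, once its factors match $k$ Gaussian moments and have a small continuous part. This is a statistical query lower bound for independent component analysis, and it may be of separate interest.

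### 1.2 Related Literature

**Transformers versus MLPs.** Sanford et al. (2023) and Wang et al. (2024) give tasks on which an MLP needs width $\Omega(N)$. Mousavi-Hosseini et al. (2025) give a retrieval task on which it needs $\Omega(N)$ samples at any width. To our knowledge, no superpolynomial gap was known for a class of in-context maps. On the approximation side, MLP rates transfer to transformers (arXiv:2612.42868). Tong and Pehlevan (2025) observe that MLPs do learn linear regression in-context. Ridge regression is a function of second moments, so it lies on the easy side of Theorem 3.

**Lower Bounds from Symmetry.** The use of rotation equivariance against MLPs is due to Ng (2004), and was developed by Shamir (2018), Li et al. (2021) and Abbe and Boix-Adserà (2022). The last of these is closest to our work. It bounds noisy gradient descent through spherical harmonics and assumes that the input law is invariant under the symmetry group. In our setting the input law carries the task, so this assumption fails. Known hard symmetric targets, such as a sum modulo $8$, oscillate faster as $N$ grows and do not come from one continuous in-context map.

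Malach and Shalev-Shwartz (2021) separate convolutional from fully connected networks using sparse parities. Theorem 5 adapts their idea to contexts. Lemma 7 follows the comparison with uninformative data of Abbe and Sandon (2020), applied one sample at a time as in Cheu and Ullman (2021).

**Moment Matching.** Diakonikolas et al. (2017) use Gaussian quadrature to hide one non-Gaussian direction from statistical queries. Here all $N$ directions are non-Gaussian, and the $\chi^2$-divergence from the Gaussian is exponential in $N$ or infinite. Our proof avoids that divergence. Auddy and Yuan (2023) study computational limits for independent component analysis based on fourth cumulants. Gaussian limits of Gram matrices in total variation, which underlie Theorem 3, were studied by Bubeck and Ganguly (2018).

**Learning Guarantees.** Our upper bounds use the random-feature method of Rahimi and Recht (2008). For related guarantees for pooling and attention across context lengths, see Zweig and Bruna (2021), Fu et al. (2023) and Furuya et al. (2026). We prove the versions we need so that both models are compared under one training rule.

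## 2 Preliminaries

Throughout, $c,C>0$ are constants that may change from line to line. They are absolute unless stated otherwise. We write $\gamma_N$ for the standard Gaussian law on $\mathbb R^N$.

### 2.1 Learning In-Context Maps

Let $\mathcal X=[-1,1]^d$, and give the set $\mathcal P(\mathcal X)$ of probability measures the Wasserstein metric $\mathcal W_1$. An *in-context map* is a continuous function $F:\mathcal P(\mathcal X)\times\mathcal X\to[-1,1]$.

A *pretraining law* for $F$ is the law of a task $\mu\in\mathcal P(\mathcal X)$, a query $x\in\mathcal X$ and a label $y\in[-1,1]$ with $\mathbb E[y\mid\mu,x]=F(\mu,x)$. A *prompt* is a triple $(Z,x,y)$. Given $(\mu,x,y)$, the rows $z_1,\dots,z_N$ of the context $Z\in\mathbb R^{N\times d}$ are i.i.d. with law $\mu$. Their empirical measure is $\hat\mu$.

The *risk* of a predictor $f$ and the *context-free risk* are
$$\mathcal R(f)=\mathbb E\big([f(Z,x)]-F(\mu,x)\big)^2,\qquad \mathcal R_\emptyset=\mathbb E\operatorname{Var}(F(\mu,x)\mid x),$$
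where $[\cdot]$ truncates to $[-1,1]$. For a trained predictor, the expectation includes all randomness of training. No predictor that ignores $Z$ has risk below $\mathcal R_\emptyset$.

### 2.2 Models and Training

**The MLP Model.** We only require the first layer to be fully connected. An MLP is any model
$$f_\theta(Z,x)=h_\vartheta\big(\langle W_1,Z\rangle,\dots,\langle W_m,Z\rangle,x\big),\qquad\theta=(W_1,\dots,W_m,\vartheta),$$
with $W_j\in\mathbb R^{N\times d}$ and arbitrary later layers $h_\vartheta$.

It has *Gaussian initialization* if $W_1,\dots,W_m,\vartheta$ start independent and the $N$ rows of each $W_j$ are i.i.d. centered Gaussian vectors. Their covariance may depend on $j$ and $N$. This includes the usual Gaussian schemes at any scale.

**The Transformer Model.** One attention head is enough:
$$u=\sum_{i=1}^N\frac{e^{\langle Qx,Kz_i\rangle}}{\sum_l e^{\langle Qx,Kz_l\rangle}}\operatorname{ReLU}(Vz_i+b),\qquad \mathcal T(Z,x)=\big\langle a,\big(1,u,\operatorname{ReLU}(V'(u,x)+b')\big)\big\rangle.$$
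The entries of $V,b,V',b'$ start as independent standard Gaussians, $a$ starts at $0$, and $Q,K$ are any fixed matrices.

**Noisy Training.** Fix a loss, a batch size $B\ge1$ and a radius $R>0$. At step $t=0,\dots,T-1$, draw $B$ fresh prompts and a standard Gaussian vector $\xi_t$, and set
$$g_t=\frac1B\Big(\sum_{\text{batch}}\operatorname{clip}_R\nabla_\theta\operatorname{loss}(f_{\theta_t}(Z,x),y)+R\,\xi_t\Big),\qquad \theta_{t+1}=\Phi_t(\theta_0,g_0,\dots,g_t).\tag{1}$$
Here $\operatorname{clip}_R$ projects onto the ball of radius $R$, gradients are those returned by backpropagation, and any layers may be frozen. Training uses $n=TB$ prompts.

This is the update of Abadi et al. (2016). The noise in each coordinate has the size $R/B$ of a single prompt's contribution, so it vanishes as the batch grows.

**Equivariance.** A matrix $U\in O(N)$ acts by $Z\mapsto UZ$ and $W_j\mapsto UW_j$, so that $f_{U\theta}(UZ,x)=f_\theta(Z,x)$. Except in Theorem 5, we require the rules $\Phi_t$ for an MLP to commute with this action. This allows SGD with momentum, weight decay, layerwise learning rates, projection onto balls and iterate averaging.

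More generally, a *learner* is a randomized map from $n$ prompts and a test input to a prediction. It is *rotation-equivariant* if the law of its prediction is unchanged when all $n+1$ contexts are multiplied by the same $U\in O(N)$. An MLP with Gaussian initialization and such rules $\Phi_t$ is rotation-equivariant, by induction on $t$. This remains true without noise or clipping, and with repeated passes over the data.

## 3 Main Result

**Setting 1.** Let $d=1$ and fix the query at $x=0$. For continuous $\varphi:[-1,1]\to[-1,1]$, put $F_\varphi(\mu)=\int\varphi\,d\mu$. The label may be $F_\varphi(\mu)$ itself, or $\varphi$ applied to the next token.

**Theorem 1 (The Cost of In-Context Learning for MLPs).** *There are $c,C>0$ such that the following hold in Setting 1 whenever $0<\varepsilon\le c$ and $N\ge\varepsilon^{-C}$.*

*(i) **MLP Lower Bound:** There are a $1$-Lipschitz $\varphi$ and two equally likely tasks, depending only on $\varepsilon$, such that every MLP with Gaussian initialization, trained by (1) on at most $N^{c/\varepsilon}$ prompts, satisfies*
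$$\mathcal R\ge\mathcal R_\emptyset-N^{-c/\varepsilon}>\varepsilon^2.$$

*(ii) **MLP Upper Bound:** There is a one-hidden-layer MLP with Gaussian initialization and width at most $N^{C/\varepsilon}$ which, trained by (1) on at most $N^{C/\varepsilon}$ prompts, satisfies $\mathcal R\le\varepsilon^2$ for every $1$-Lipschitz $\varphi$ and every pretraining law for $F_\varphi$.*

*(iii) **Transformer Upper Bound:** A transformer with at most $\varepsilon^{-C}$ parameters, trained by (1) on at most $\varepsilon^{-C}$ prompts, has the same guarantee.*

Taking $\varepsilon=N^{-1/C}$, the transformer needs at most $N$ prompts and every MLP needs $\exp(N^{\Omega(1)})$. The transformer trains only its readout, while the MLP in (i) may train every layer.

The phenomenon is not special to one $\varphi$. Let $e(\varphi)$ be the infimum of all $e\ge0$ with the following property: for every $\varepsilon>0$ and all large $N$, some MLP with Gaussian initialization, trained by (1) on at most $N^e$ prompts, has risk at most $\varepsilon^2$ under every pretraining law for $F_\varphi$. Set $\deg\varphi=\infty$ if $\varphi$ is not a polynomial.

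**Corollary 2 (The Exponent is the Degree).** *For every non-constant $\varphi$ in Setting 1,*
$$\tfrac18\deg\varphi-2\le e(\varphi)\le C\deg\varphi.$$

For example, no fixed power of $N$ suffices at all accuracies for $\mathcal W_1(\mu,\delta_0)=\int|z|\,d\mu$. Yet $2N$ ReLU neurons compute $\mathcal W_1(\hat\mu,\delta_0)$ exactly.

We next allow any dimension $d$ and any in-context map.

**Theorem 3 (The Mean–Covariance Dichotomy).** *Let $F$ be an in-context map.*

*(i) Suppose $F(\mu,x)$ is determined by $x$ and the mean and covariance of $\mu$. For every $\varepsilon>0$ and all large $N$, an MLP with Gaussian initialization, trained by (1), has risk at most $\varepsilon^2$ under every pretraining law for $F$. Its depth, width and number of prompts do not depend on $N$.*

*(ii) Otherwise, there are $r>0$ and a pretraining law for $F$ such that, for all large $N$, every rotation-equivariant learner using at most $N^{1/30}$ prompts has risk at least $r$.*

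For $d>1$, the Gaussian rows used in (i) are not isotropic. We have not optimized the exponent in (ii).

**Proposition 4 (Universality of Training).** *Let $F$ be an in-context map and $\varepsilon>0$. For all large $N$, a transformer trained by (1) has risk at most $\varepsilon^2$ under every pretraining law for $F$, with size and number of prompts independent of $N$. An MLP with Gaussian initialization achieves this with size and number of prompts at most $N^{C(F,\varepsilon)}$.*

Adam and non-Gaussian initializations are not rotation-equivariant. They are equivariant under the group $S_{Nd}$ that permutes the entries of $Z$ and of each $W_j$. This weaker symmetry also forces an unbounded exponent.

For $k\ge1$, let $d=k+1$ and let $\chi(z)$ be the product of the first $k$ coordinates of $z$. Take two equally likely tasks $\mu_\pm$ with densities $1\pm\chi/2$ relative to the uniform law on $\{\pm1\}^d$. Take $x=0$ and $y=\int\chi\,d\mu_\pm=\pm\frac12$. Then $\mathcal R_\emptyset=\frac14$, and Proposition 4 applies.

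**Theorem 5 (Other Optimizers and Noiseless Training).** *For this problem:*

*(i) Let the entries of each $W_j$ be initialized i.i.d. from any law, independently across $j$ and of $\vartheta$. Let the $\Phi_t$ commute with $S_{Nd}$. Then training by (1) gives*
$$\mathcal R\ge\tfrac14-2(n+1)N\tbinom{N+k}{k}^{-1/2}.$$

*(ii) Suppose an $S_{Nd}$-equivariant learner uses $n$ prompts and time $\tau$ and has risk at most $\frac18$. Then a random $k$-sparse parity on $N+k$ uniform bits, with labels flipped with probability $\frac14$, can be distinguished from random labels with advantage $\frac1{16N}$ in time $\tau+\tilde O(nNk)$.*

The last problem is widely conjectured to require a time-to-advantage ratio of $N^{\Omega(k)}$; see Valiant (2015) for algorithms. Under that conjecture, noiseless training of an MLP also takes time $N^{\Omega(k)}$.

## 4 Unpacking the Proof

A rotation-equivariant learner performs equally well on $Z$ and on $UZ$, so we may assume that a hidden random rotation has mixed the tokens. We show that it then cannot tell its contexts from Gaussian noise. The lemmas below are proved in Appendix A, and the remaining results of Section 3 in Appendix B.

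### 4.1 Step 1 - What Training Can See

**Definition 6 (Visibility).** Let $\mathcal G$ be $O(N)$ or $S_{Nd}$, let $U$ be uniform on $\mathcal G$, and let $\gamma$ be a $\mathcal G$-invariant law of contexts. The *visibility* of a law $\nu$ is
$$\operatorname{vis}_{\mathcal G}(\nu,\gamma)=\sup_q\Big(\mathbb E_U\Big\|\int q(UZ)\,(\nu-\gamma)(dZ)\Big\|^2\Big)^{1/2},$$
where $q$ ranges over Borel maps into the unit ball of a separable Hilbert space.

Allowing Hilbert-valued $q$ makes the next bound independent of the size of the network.

**Lemma 7 (Invisible Tasks are Not Learned).** *Let an MLP have a $\mathcal G$-invariant initialization and rules $\Phi_t$ commuting with $\mathcal G$. Suppose that $\operatorname{vis}_{\mathcal G}(\mu^{\otimes N},\gamma)\le\delta$ for one fixed $\gamma$ and every task $\mu$. Then training by (1) gives*
$$\mathcal R\ge\mathcal R_\emptyset-4(n+1)\delta.$$
*If $g_t$ is instead the expected clipped gradient plus $\mathcal N(0,\sigma^2I)$ noise, the same bound holds with $TR/\sigma$ in place of $n$.*

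The second statement concerns training stability. On the tasks of Theorem 1(i), perturbations of relative size $N^{-c/(2\varepsilon)}$ stall even population gradient descent for $N^{c/(2\varepsilon)}$ steps.

### 4.2 Step 2 - Rotated Product Measures Look Gaussian

**Definition 8.** Let $0<\kappa\le\frac14$. A law $P$ on $\mathbb R$ is *$(k,\kappa)$-regular* if:

- its moments of order at most $k$ equal those of $\gamma_1$;
- for $z\sim P$, the law of $z^2$ dominates $\kappa$ times Lebesgue measure on some interval of length $\kappa$.

The law $\gamma_1$ is itself $(k,\kappa)$-regular, using the interval $[0,\kappa]$.

**Proposition 9 (Visibility of Product Measures).** *There is $C_0$ such that, for every multiple $k\ge8$ of $4$ and every $(k,\kappa)$-regular $P$,*
$$\operatorname{vis}_{O(N)}(P^{\otimes N},\gamma_N)\le N\Big(\frac{C_0k^3}{\kappa^4N}\Big)^{k/8}.$$

We expand $q$ in spherical harmonics on each sphere. High degrees contribute little because two independent contexts are nearly orthogonal. Low degrees are harder, since their coefficients are arbitrary functions of $|Z|$, which the rotation does not hide. We control them by a Lindeberg replacement in which the continuous parts of the other tokens supply the smoothing.

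### 4.3 Step 3 - Two Distant Tasks with Gaussian Moments

**Lemma 10.** *For every multiple $k\ge8$ of $4$, there are absolutely continuous $(k,\frac1{200})$-regular laws $P_0,P_1$ on $[-5\sqrt k,5\sqrt k]$ and a $1$-Lipschitz $\tilde\varphi:\mathbb R\to[0,1]$ such that*
$$\int\tilde\varphi\,d(P_1-P_0)\ge\frac1{200\sqrt k}.$$

### 4.4 Step 4 - Training a Readout

In the next two lemmas, the *error* of a function is its risk without the truncation $[\cdot]$. It is at least the risk.

**Lemma 11.** *Let $A\ge1$ and $\varepsilon\le1$. Let $\psi$ be a fixed feature map into $\mathbb R^M$ with $|\psi|\le A$ on all inputs, and let $|a^*|\le A$. Training $\langle a,\psi\rangle$ by (1) on $CA^8\sqrt M\varepsilon^{-4}$ prompts gives risk at most the error of $\langle a^*,\psi\rangle$ plus $\varepsilon^2/4$. The hyperparameters depend only on $A,M,\varepsilon$.*

**Lemma 12.** *Let $D=Nd+d+1$, $k,\Lambda\ge1$ and $\varepsilon\le1$. There is a one-hidden-layer MLP with activation $t\mapsto t_+^k$ and standard Gaussian hidden weights, whose width and number of prompts are $(\Lambda(D+k)^k/\varepsilon)^{O(1)}$, with the following property. Training by (1) gives risk at most $\varepsilon^2$ whenever some polynomial $p(Z,x)$ of degree at most $k$, with coefficients of $\ell^1$-norm at most $\Lambda$, has error at most $\varepsilon^2/4$.*

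### 4.5 Step 5 - Proof of Theorem 1

**(i)** Let $k$ be the largest multiple of $4$ not exceeding $1/(4000\varepsilon)$. For small $c$ we have $k\ge64$ and $k/64\ge c/\varepsilon$. With $P_b$ and $\tilde\varphi$ from Lemma 10, let $\mu_b$ be the law of $z/(5\sqrt k)$ for $z\sim P_b$, and put
$$\varphi(z)=\tilde\varphi(5\sqrt k\,z)/(5\sqrt k).$$
Then $F_\varphi(\mu_1)-F_\varphi(\mu_0)\ge1/(1000k)\ge4\varepsilon$, so $\mathcal R_\emptyset\ge4\varepsilon^2$.

Visibility is unchanged when both measures are dilated. For large $C$, the condition $N\ge\varepsilon^{-C}$ gives $200^4C_0k^3\le\sqrt N$. By Proposition 9, Lemma 7 then applies with $\delta=N^{1-k/16}$. For $n\le N^{k/64}$,
$$4(n+1)\delta\le8N^{1-3k/64}\le N^{-k/64}\le N^{-c/\varepsilon}\le1/N\le\varepsilon^2.$$

**(ii)** By Jackson's theorem, some polynomial $p_0$ of degree $k=O(1/\varepsilon)$ is within $\varepsilon/4$ of $\varphi$ on $[-1,1]$. Since $|p_0|\le2$ there, its Chebyshev expansion shows that its coefficients have $\ell^1$-norm $e^{O(k)}$. The polynomial $N^{-1}\sum_ip_0(z_i)$ has error at most $(\varepsilon/4+N^{-1/2})^2\le\varepsilon^2/4$. Apply Lemma 12.

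**(iii)** Omit the final ReLU layer. Since $x=0$, attention is uniform. The features are $1$ and $N^{-1}\sum_i\operatorname{ReLU}(v_jz_i+b_j)$ for $j\le m$.

Tile $[-1-h,1+h]$ by intervals of length $h=1/\lceil8/\varepsilon\rceil$. For each interval, a unit has $v_j\in[1,2]$ and its knot $-b_j/v_j$ in that interval with probability $\Omega(h)$. With $m=O(\varepsilon^{-2})$, every interval receives such a knot, except with probability $\varepsilon^2/16$. By Markov's inequality, the feature norm is at most $\varepsilon^{-O(1)}$ on all inputs, again except with probability $\varepsilon^2/16$.

Choose one knot $t_l$ per interval, in increasing order, and extend $\varphi$ by constants. On $[-1,1]$, its piecewise linear interpolant at these knots equals $\varphi(t_0)+\sum_lc_l(z-t_l)_+$ with $|c_l|\le2$, and it is within $2h\le\varepsilon/4$ of $\varphi$. Hence some readout of norm $O(\varepsilon^{-1/2})$ has error at most $\varepsilon^2/4$. The risk never exceeds $4$, so Lemma 11 gives
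$$\mathcal R\le\varepsilon^2/4+\varepsilon^2/4+4\cdot\varepsilon^2/8=\varepsilon^2.\qquad\blacksquare$$

Applying the interpolant to each token separately gives the MLP with $O(N/\varepsilon)$ neurons mentioned in the introduction. The tasks in (i) have no atoms, so their contexts almost surely consist of distinct tokens, as Kratsios and Furuya (2025) require.

## 5 Conclusion

MLPs and transformers are both universal in-context, but their training costs differ by more than any fixed power of the context length. The advantage proved here comes from sharing weights across tokens and pooling the results. It does not require learned attention scores.

The superpolynomial bounds concern worst-case tasks, and the unconditional ones use gradient noise. Theorem 3(ii) needs no noise and applies to every map not determined by means, covariances and queries. Its optimal exponent remains open.

## Appendix A. Proof of Main Result

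### A.1 Proof of Lemma 7

Let $\mathcal D_U$ be the law of $(UZ,x,y)$. Let $\mathcal D_\emptyset$ be the law obtained by replacing $Z$ with an independent draw from $\gamma$. Conditioning on $(\mu,x,y)$ shows that every bounded Hilbert-valued function $q$ of a prompt satisfies
$$\mathbb E_U\Big\|\int q\,d(\mathcal D_U-\mathcal D_\emptyset)\Big\|\le\delta\sup\|q\|.\tag{2}$$

**One step.** Fix $\theta_t$. Let $v$ be the clipped gradient of one prompt divided by $R$, so that $|v|\le1$. Relative to the standard Gaussian law, $v+\xi_t$ has density $\mathbb E\,q_v$, where
$$q_v(w)=e^{\langle w,v\rangle-|v|^2/2}.$$
In Gaussian $L^2$ we have $\|q_v\|=e^{|v|^2/2}\le\sqrt e$. By (2), the laws of $v+\xi_t$ under $\mathcal D_U$ and $\mathcal D_\emptyset$ are at total variation distance at most $\frac12\sqrt e\,\delta\le\delta$, on average over $U$.

Replace the $B$ prompts of the batch one at a time. Adding an independent vector does not increase total variation. So the two laws of $g_t$ are at average distance at most $B\delta$.

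**The trajectory.** Run training on $\mathcal D_U$ and $\mathcal D_\emptyset$ from the same $\theta_0$, coupling $g_t$ maximally while the histories agree. The probability of any disagreement is at most the sum of the expected one-step distances along the $\mathcal D_\emptyset$ run. The law of that run does not depend on $U$. The average probability of disagreement is therefore at most $n\delta$.

For population gradients, the one-step laws are Gaussians with covariance $\sigma^2I$. By (2), their means differ by at most $R\delta$ on average. The total is then at most $TR\delta/\sigma$.

**The risk.** The test loss $([f]-y)^2$ lies in $[0,4]$. By equivariance, its expectation when training and testing on $\mathcal D_U$ does not depend on $U$. It equals $\mathcal R+\mathbb E(y-F)^2$.

Average over $U$. Switching the training law to $\mathcal D_\emptyset$ changes the expectation by at most $4n\delta$. Switching the test law next changes it by at most $4\delta$, by (2). The prediction is now independent of $y$ given $x$, so its expected loss is at least
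$$\mathbb E\operatorname{Var}(y\mid x)=\mathcal R_\emptyset+\mathbb E(y-F)^2.\qquad\blacksquare$$

### A.2 Proof of Proposition 9

Visibility is at most $2$, so we may assume $N\ge C_0k^3/\kappa^4$ with $C_0$ large. Put $\Delta=P^{\otimes N}-\gamma_N$, $J=k/2$ and $s=k/4$.

**Step 1 - Monomials times radial functions.** We claim that for every multi-index $\alpha$ with $|\alpha|\le J$ and every Borel $b:\mathbb R\to[-1,1]$,
$$\Big|\int z^\alpha\,b(|z|^2)\,\Delta(dz)\Big|\le\eta:=N\Big(\frac{Ck^3}{\kappa^4N}\Big)^{k/8}.\tag{3}$$

Change the laws of the coordinates from $P$ to $\gamma_1$ one at a time, and consider the change of $z_i$. Let $I$ consist of the indices other than $i$ that do not occur in $z^\alpha$. Then $|I|\ge N/2$.

For $l\in I$, regularity lets us sample $z_l^2$ by first tossing a coin with success probability $\kappa^2$. On success, $z_l^2$ is uniform on an interval of length $\kappa$. Let $E$ be the event of at least $\kappa^2N/4$ successes. Chernoff's bound gives $\mathbb P(E^c)\le e^{-\kappa^2N/16}$.

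Given coin outcomes in $E$, form $s$ disjoint groups of $\lfloor\kappa^2N/k\rfloor\ge\kappa^2N/(2k)\ge2$ uniform variables. The sum of each group has an absolutely continuous log-concave density, with variance at least $\kappa^4N/(24k)$.

A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). By unimodality, the $L^1$-norm of its derivative is twice its maximum. Here that norm is at most
$$L:=10\sqrt{k/(\kappa^4N)}.$$
Placing one derivative on each group shows that
$$\tilde b(t)=\mathbb E\Big[b\Big(t+\sum_{l\in I}z_l^2\Big)\mathbf 1_E\Big]$$
is $s$ times continuously differentiable, with $|\tilde b^{(j)}|\le L^j$ for $j\le s$.

Take $t=\sum_{l\notin I\cup\{i\}}z_l^2$, and expand $\tilde b(t+z_i^2)$ about $t$ to order $s-1$. After multiplication by $z^\alpha$, the Taylor polynomial has degree at most $J+2s-2<k$ in $z_i$. Its expectation is therefore the same for both laws of $z_i$. The Taylor remainder is at most $L^sz_i^{2s}/s!$.

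Every coordinate has $L^k$-norm at most $\sqrt k$, and $E$ is independent of the coordinates outside $I$. By Hölder's inequality, this replacement changes the integral by at most
$$2k^{k/2}\frac{L^s}{s!}+2k^{k/4}e^{-\kappa^2N/16}\le\Big(\frac{Ck^3}{\kappa^4N}\Big)^{k/8}.$$
We used $s!\ge(s/e)^s$, and $e^{-u}\le(a/u)^a$ with $a=k/8$. Summing over $i$ proves (3).

**Step 2 - Spherical harmonics.** Let $\|q\|\le1$. The variables $z_i^2$ are nonnegative, with mean $1$ and second moment $3$. The lower-tail bound for sums of nonnegative variables gives $\mathbb P(|z|^2<N/2)\le e^{-N/24}$ under both laws. We may thus set $q=0$ on $\{|z|^2<N/2\}$, at a cost of $2e^{-N/24}\le2(3k/N)^{k/8}$. Now
$$\mathbb E_U\Big\|\int q(Uz)\Delta(dz)\Big\|^2=\iint\mathcal K\,d\Delta\,d\Delta,\qquad\mathcal K(z,z')=\mathbb E_U\langle q(Uz),q(Uz')\rangle.$$

Let $q_{r,\ell}$ be the degree-$\ell$ harmonic component of $q(r\,\cdot)$ in $L^2$ of the uniform probability measure on $S^{N-1}$. Write $r=|z|$, $r'=|z'|$ and $t=\langle z,z'\rangle/(rr')$. Schur orthogonality and the addition formula give, for all nonzero $z,z'$,
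$$\mathcal K(z,z')=\sum_{\ell\ge0}c_\ell(r,r')\,G_\ell(t),\qquad c_\ell(r,r')=\langle q_{r,\ell},q_{r',\ell}\rangle.$$
By Cauchy–Schwarz, $\sum_\ell|c_\ell|\le1$. All $c_\ell$ vanish unless $r^2,r'^2\ge N/2$.

Here $G_\ell$ is the Gegenbauer polynomial normalized by $G_\ell(1)=1$. Laplace's formula (Müller, 1966) states that
$$G_\ell(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^\ell,\tag{4}$$
where $\zeta$ is one coordinate of a uniform point of $S^{N-2}$.

**Step 3 - High degrees.** The base in (4) has squared modulus at most $\min\{1,t^2+\zeta^2\}$. Hence $|G_\ell(t)|\le\mathbb E_\zeta(t^2+\zeta^2)^{J/2}$ for all $\ell\ge J$.

Let $z,z'$ be independent, each with law $P^{\otimes N}$ or $\gamma_N$. The integer $J$ is even and at most $k$, so $\mathbb E\langle z,z'\rangle^J$ takes its Gaussian value, which is at most $(2JN)^{J/2}$. Wherever some $c_\ell\ne0$, we have $|t|\le2|\langle z,z'\rangle|/N$. Also $\mathbb E\zeta^J\le(2J/N)^{J/2}$.

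By Minkowski's inequality in $L^{J/2}$, the degrees $\ell\ge J$ contribute at most
$$4\Big(\frac{8J}N+\frac{2J}N\Big)^{J/2}=4\Big(\frac{5k}N\Big)^{k/4}.$$

**Step 4 - Low degrees.** Expanding (4) shows that $G_\ell$ has degree at most $\ell$ and coefficients of $\ell^1$-norm at most $3^\ell$. Each power $t^j$ is a sum of $N^j$ terms $(rr')^{-j}z^\alpha z'^\alpha$ with $|\alpha|=j$. Moreover $|c_\ell(r,r')|(rr')^{-j}\le(2/N)^j$.

By (3), the image of the signed measure $z^\alpha\Delta(dz)$ under $z\mapsto|z|$ has total variation norm at most $\eta$. The degrees $\ell<J$ therefore contribute at most $\sum_{\ell<J}6^\ell\eta^2\le6^J\eta^2$.

Altogether, the visibility is at most $2(3k/N)^{k/8}+2(5k/N)^{k/8}+6^{k/4}\eta$. This has the stated form. $\blacksquare$

### A.3 Proof of Lemma 10

**Quadrature.** Put $\rho_0=\gamma_1-\frac12\gamma_1|_{[1,2]}$ and $\rho_1=\gamma_1-\frac12\gamma_1|_{[-1,2]}$, so that $\gamma_1/2\le\rho_b\le\gamma_1$. Let $Q_b$ be the $k$-node Gaussian quadrature of $\rho_b$. It is a positive measure that agrees with $\rho_b$ on polynomials of degree at most $2k-1$. Thus
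$$\tilde P_b=(\gamma_1-\rho_b)+Q_b$$
is a probability measure with Gaussian moments up to order $k$.

Consider a node $t$, with weight $w$ and Lagrange polynomial $p$ of degree $k-1$. Then $w=\int p^2d\rho_b$ and $tw=\int zp^2d\rho_b$. The orthonormal Hermite polynomials satisfy $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. So $\|zp\|\le2\sqrt k\,\|p\|$ in $L^2(\gamma_1)$. Since $w\ge\|p\|^2/2$, we obtain $|t|\le4\sqrt k$.

Mehler's formula states that
$$\sum_j\lambda^jh_j(t)^2=(1-\lambda^2)^{-1/2}e^{\lambda t^2/(1+\lambda)}.$$
With $\lambda=1-1/k$ and $|t|\le1$, it gives $\sum_{j<k}h_j(t)^2\le e^{3/2}\sqrt k\le5\sqrt k$. Since $p(t)=1$, Cauchy–Schwarz yields $w\ge1/(10\sqrt k)$. Hence at most $10\sqrt k$ nodes lie in $[-1,1]$.

**The gap.** Let $\tilde\varphi=\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\tilde P_0)\}$. The support of $\tilde P_0$ cuts $(-1,1)$ into at most $11\sqrt k$ intervals. An interval of length $a$ contributes at least $a^2/4$ to $\int_{-1}^1\tilde\varphi\,dz$, so this integral is at least $1/(11\sqrt k)$.

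On $[-1,1]$, the measure $\tilde P_1$ dominates $\frac19$ times Lebesgue measure. Therefore $\int\tilde\varphi\,d\tilde P_1\ge1/(100\sqrt k)$, while $\int\tilde\varphi\,d\tilde P_0=0$.

**Removing atoms.** Let $P_b$ be the law of $X\cos\Theta+Y\sin\Theta$, where the variables are independent, $X\sim\tilde P_b$, $Y$ follows the $k$-node quadrature of $\gamma_1$, and $\Theta$ is uniform on $[0,1/(1000\sqrt k)]$. As above, $|Y|\le4\sqrt k$, so $P_b$ has the required support.

Conditioning on $\Theta$ shows that its first $k$ moments are Gaussian. Since $k$ is even, $Y\ne0$, so conditioning on $(X,Y)$ shows that $P_b$ is absolutely continuous. Each integral of $\tilde\varphi$ moves by at most $2/(1000\sqrt k)$, which leaves a gap of at least $1/(200\sqrt k)$.

Finally, $\tilde P_b$ dominates $0.026$ times Lebesgue measure on $[1,2]$. Conditioning on $(Y,\Theta)$ gives the same bound for $P_b$ on $[1.1,1.9]$. So $z^2$ has density at least $0.026/3.8>\frac1{200}$ on $[1.21,3.61]$. $\blacksquare$

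### A.4 Proof of Lemma 11

Use the square loss, start at $a_0=0$, and project onto $\{|a|\le A\}$ after each step. Each sample gradient has norm at most $R:=4A^3$, so clipping is inactive and $g_t$ is unbiased. With $B=\lceil\sqrt M\rceil$ we have $\mathbb E|g_t|^2\le2R^2$.

For step size $\eta$,
$$|a_{t+1}-a^*|^2\le|a_t-a^*|^2-2\eta\langle g_t,a_t-a^*\rangle+\eta^2|g_t|^2.$$
The expected square loss is convex in $a$ and differs from the error by a constant. Sum over $t$ and take $\eta=A/(R\sqrt{2T})$. The expected error of the average iterate exceeds that of $a^*$ by at most $AR\sqrt{2/T}$. This is at most $\varepsilon^2/4$ once $T\ge512A^8\varepsilon^{-4}$. $\blacksquare$

### A.5 Proof of Lemma 12

Let $v=(Z,x,1)\in[-1,1]^D$, and homogenize $p$ as $\sum_{|\alpha|=k}p_\alpha v^\alpha$. Let $w\sim\gamma_D$, and let $\operatorname{He}_\alpha$ be the monic Hermite polynomials. Integrating by parts $k$ times gives
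$$\mathbb E\big[\operatorname{He}_\alpha(w)\langle w,v\rangle_+^k\big]=\tfrac12k!\,v^\alpha.$$
Put $\beta(w)=\frac2{k!}\sum_\alpha p_\alpha\operatorname{He}_\alpha(w)$. For the features $\psi_j=\langle w_j,v\rangle_+^k$, take $a_j^*=\beta(w_j)/M$. Then $\langle a^*,\psi\rangle$ is an unbiased estimate of $p(v)$.

Hypercontractivity gives $\|\beta\|_4\le2\Lambda\,3^{k/2}$, and $\|\langle w,v\rangle^k\|_4\le(4kD)^{k/2}$. So the variance is at most $4\Lambda^2(12kD)^k/M$. Choose $M$ to make it at most $\varepsilon^2/4$. The expected error of $a^*$ is then at most $\varepsilon^2/2$.

We also have $\mathbb E|a^*|^2\le4\Lambda^2$ and $\mathbb E\sup_v|\psi|^2\le M(D(D+2k))^k$. By Markov's inequality, both norms are at most $A=(\Lambda(D+k)^k/\varepsilon)^{O(1)}$, except with probability $\varepsilon^2/16$. Lemma 11 gives risk at most $\varepsilon^2/2+\varepsilon^2/4+4\cdot\varepsilon^2/16=\varepsilon^2$. $\blacksquare$

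## Appendix B. Proofs of Supporting Results

We use two standard facts.

**(F1)** We have $\sup_\mu\mathbb E\,\mathcal W_1(\hat\mu,\mu)\to0$ as $N\to\infty$. By uniform continuity, $\sup_{\mu,x}\mathbb E(F(\hat\mu,x)-F(\mu,x))^2\to0$.

**(F2)** Let $H$ be continuous on a compact subset of Euclidean space, and let $\eta>0$. Draw $M$ ReLU units with standard Gaussian weights and biases. With probability tending to $1$ as $M\to\infty$, some combination of them with coefficient norm at most $M$ is uniformly within $\eta$ of $H$.

Fact (F2) holds because ReLU units span a dense subspace (Leshno et al., 1993) and an infinite i.i.d. Gaussian sequence is almost surely dense. By dominated convergence, it remains true when $H$ and its domain are random and independent of the units.

### B.1 Proof of Corollary 2

For the upper bound, apply Lemma 12 to $N^{-1}\sum_i\varphi(z_i)$, whose error is at most $1/N$.

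For the lower bound, we may assume $\deg\varphi>8$. Let $k$ be any multiple of $4$ with $8\le k<\deg\varphi$. Dilate the $(k+1)$-node quadrature of $\gamma_1$ into $[-1,1]$. Call the result $Q$, with nodes $t_l$ and Lagrange polynomials $p_l$. For small $a>0$,
$$\mu=Q+a\Big(dz|_{[-1,1]}-\sum_l\Big(\int_{-1}^1p_l\Big)\delta_{t_l}\Big)$$
is a probability measure with the same first $k$ moments as $Q$.

Let $h$ be $\varphi$ minus its $L^2[-1,1]$-projection onto polynomials of degree at most $k$. Then $h$ is bounded and $\int\varphi h>0$. The tasks $\mu\pm\frac a{2\|h\|_\infty}h\,dz$ have different values of $F_\varphi$, so $\mathcal R_\emptyset>0$ when they are equally likely.

After undoing the dilation, both tasks are $(k,\kappa)$-regular for some $\kappa>0$. Lemma 7 and Proposition 9 give $\mathcal R\ge\mathcal R_\emptyset-O_{\varphi,k}((n+1)N^{1-k/8})$. Hence $e(\varphi)\ge k/8-1$. Take $k\ge\deg\varphi-4$, or let $k\to\infty$. $\blacksquare$

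### B.2 Proof of Theorem 3(i)

Let $v$ range over the sums $e_a+e_b$ of standard basis vectors with $a\le b$. The numbers
$$m_v(\mu)=\int\langle v,z\rangle\,d\mu,\qquad s_v(\mu)=\Big(\int\langle v,z\rangle^2d\mu\Big)^{1/2}$$
determine the mean and covariance. By compactness and Tietze's theorem, $F=H((m_v,s_v)_v,x)$ for a bounded, uniformly continuous $H$ on Euclidean space.

For each $v$, take $m$ first-layer neurons with weights $N^{-1/2}gv^\top$, using independent $g\sim\gamma_N$. Write $u=N^{-1/2}\sum_ig_i\langle v,z_i\rangle$ for the preactivation of one neuron, and put $\alpha=N^{-1/2}\sum_ig_i$. Given $Z$, the pair $(\alpha,u)$ is centered Gaussian with variances at most $4$, and
$$\mathbb E[\alpha u_+]=\tfrac12m_v(\hat\mu),\qquad\mathbb E[u_+]=s_v(\hat\mu)/\sqrt{2\pi}.$$
Use the activation $\min\{u_+,\rho\}$. As $m,\rho\to\infty$, the corresponding averages over neurons converge to these expectations in mean square, uniformly in $Z$ and $N$. Add $2d$ neurons that carry the positive and negative parts of $x$.

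Fix $m$ and $\rho$ large. Then $F(\hat\mu,x)$ is approximated in mean square, as closely as we wish, by a continuous function of the first-layer output. This output lies in a fixed cube. The function depends on the initialization only through the vector of all the $\alpha$'s, which is standard Gaussian for every $N$.

Apply (F2) to a second hidden layer. With high probability it gives an accurate readout, with bounds on the width, the readout norm and the feature norm that do not depend on $N$. Fact (F1) and Lemma 11 finish the proof. $\blacksquare$

### B.3 Proof of Theorem 3(ii)

Choose $x$ and tasks $\mu_0,\mu_1$ with equal means and covariances such that $\Delta=|F(\mu_0,x)-F(\mu_1,x)|>0$.

Replace each token $z$ by $(1-a)z+a\zeta$, where $\zeta$ is independent with density $\prod_j\cos^2(\pi\zeta_j/2)$ on $\mathcal X$. For small $a>0$, the properties above persist. Both tasks now have densities with finite Fisher information, and their common covariance is invertible. In this proof, constants may depend on the two tasks.

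Make the tasks equally likely, with query $x$ and label $F(\mu,x)$. Condition on the tasks of the $n\le N^{1/30}$ training prompts. Place the test context and the training contexts side by side in $Y\in\mathbb R^{N\times p}$, where $p=(n+1)d\le N$.

Some $U\in O(N)$ sends $Y$ to $(Y^\top Y)^{1/2}$ padded with zero rows. So the law of the prediction depends only on $Y^\top Y$.

Center and whiten all tokens using the common mean and covariance. The rows become i.i.d. vectors $u_i\in\mathbb R^p$ with $n+1$ independent blocks, and $|u_i|\le C\sqrt p$. The matrix $Y^\top Y$ is a function of their sample mean and covariance $(\bar u,\hat\Sigma)$, and this function is the same for both test tasks.

We will show that the two laws of $(\bar u,\hat\Sigma)$ have total variation distance at most $1-\omega+o(1)$, for a constant $\omega>0$. Le Cam's two-point bound then gives risk at least $\Delta^2(\omega-o(1))/4$, as required.

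**Step 1 - Coupling.** Let $\Psi(u)$ list the centered monomials of degrees one and two in $u$. Put $S=N^{-1/2}\sum_i\Psi(u_i)$. Its dimension is at most $2p^2$, and $|\Psi|\le Cp$.

The monomials involving only the test block are uncorrelated with all the others. The covariance of the others involves only the first two moments of the test block. Thus the Gaussian vectors with the covariance of $S$, for the two test tasks, differ only in one independent block.

That block has law $\mathcal N(0,\Gamma_0)$ or $\mathcal N(0,\Gamma_1)$. Neither matrix depends on $n$ or $N$, and both are invertible because the tasks have densities. So the two Gaussian vectors can be coupled to agree with a constant probability $\omega>0$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). It states that a sum of independent centered vectors $\xi_i\in\mathbb R^D$ can be coupled within $3\delta$ of a Gaussian vector with the same covariance, except with probability $C\beta(1+|\log\beta|/D)$, where $\beta=D\delta^{-3}\sum_i\mathbb E|\xi_i|^3$.

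With $\delta=N^{-1/10}$, we have $\beta\le Cp^5N^{-1/5}\to0$. Gluing the three couplings gives versions $S,S'$ for the two test tasks such that, with probability at least $\omega-o(1)$,
$$|S-S'|\le6N^{-1/10},\qquad|S|,|S'|\le N^{1/4}.$$
The second bound follows from $\mathbb E|S|^2,\mathbb E|S'|^2\le Cp^2$. Define
$$\mathsf T=\begin{pmatrix}\hat\Sigma^{1/2}&\bar u\\0&1\end{pmatrix},$$
and define $\mathsf T'$ likewise. On this event, both matrices are $I+o(1)$ in Frobenius norm. The square root is Lipschitz in that norm near $I$, so
$$\|\mathsf T-\mathsf T'\|_F\le CN^{-1/2-1/10}.\tag{5}$$

**Step 2 - Small affine maps are undetectable.** Let $\varrho$ be the density of $u_i$. Then $\|\nabla\sqrt\varrho\|_2\le C\sqrt p$. For $\|H\|_F+|h|\le\frac12$, differentiate
$$t\mapsto\sqrt{\det(I+tH)\,\varrho((I+tH)u+th)}$$
in $L^2(du)$. For $0\le t\le1$, the derivative has norm at most $Cp(\|H\|_F+|h|)$. This bounds the Hellinger distance between the laws of $u_i$ and $(I+H)u_i+h$.

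By tensorization, applying this map to all $N$ rows changes their law by at most $Cp\sqrt N(\|H\|_F+|h|)$ in total variation. For larger $(H,h)$, this bound is trivial.

Now let $(H,h)$ have independent $\mathcal N(0,\eta^2)$ entries, with $\eta=N^{-1/2-1/12}$. Applying this random map changes the law of the data by at most $Cp^2N^{-1/12}=o(1)$.

**Step 3 - Smoothing.** After the random map, the sample mean and covariance are functions of the matrix $(I+H,\,h)\,\mathsf T$. Given $\mathsf T$, this matrix is Gaussian with mean $(I,0)\mathsf T$, and its rows are independent with covariance $\eta^2\mathsf T^\top\mathsf T$.

On the event of Step 1, Pinsker's inequality and (5) bound the total variation distance between the two conditional laws by
$$C(\eta^{-1}+\sqrt p)\,\|\mathsf T-\mathsf T'\|_F=O(N^{-1/60}).$$
So the perturbed statistics are at distance at most $1-\omega+o(1)$. By Step 2, so are the original ones. $\blacksquare$

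### B.4 Proof of Proposition 4

Let $\mu^x(dz)\propto e^{\langle Qx,Kz\rangle}\mu(dz)$. The attention outputs are $u_j(\hat\mu,x)$, where
$$u_j(\mu,x)=\int\operatorname{ReLU}(\langle v_j,z\rangle+b_j)\,\mu^x(dz).$$
These functions are continuous on the compact space $\mathcal P(\mathcal X)\times\mathcal X$. Almost surely, the infinite sequence $(u_j)$ determines $\mu^x$, and $(\mu^x,x)$ determines $\mu$.

Fix $\eta>0$. By the Stone–Weierstrass theorem, with probability tending to $1$ as $m\to\infty$, the map $F$ is uniformly within $\eta$ of a polynomial in $(x,u_1,\dots,u_m)$. Fix such a large $m$, and approximate the polynomial with the final ReLU layer using (F2). The features are bounded by an almost surely finite function of the initial weights. None of this depends on $N$, so (F1) and Lemma 11 prove the first claim.

The Stone–Weierstrass theorem also approximates $F$ by a polynomial in $x$ and finitely many moments of $\mu$. Substituting empirical moments gives a polynomial in $(Z,x)$ whose degree and coefficient $\ell^1$-norm are bounded independently of $N$. Apply (F1) and Lemma 12. $\blacksquare$

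### B.5 Proof of Theorem 5

Fix the sign of the task. Let $\nu_i$ be the law of a context whose first $i$ tokens follow $\mu_\pm$ and whose other tokens are uniform. Then $\nu_0$ is $S_{Nd}$-invariant, and $\nu_i-\nu_{i-1}=\pm\frac12\chi(z_i)\,\nu_{i-1}$.

**(i)** Consider the first $k$ entries of token $i$ together with the last entry of every token. Under $\nu_{i-1}$, these $N+k$ bits are uniform and independent of the remaining entries.

Condition on where $U$ sends the remaining entries, and average $q$ over their values. This leaves a function $\bar q$ of $N+k$ bits with $\|\bar q\|\le1$. The integral $\int q(UZ)\,d(\nu_i-\nu_{i-1})$ is $\pm\frac12$ times the Fourier coefficient of $\bar q$ at a uniformly random $k$-subset.

By Parseval's identity, its root mean square norm is at most $\frac12\binom{N+k}k^{-1/2}$. Sum over $i$ and apply Lemma 7.

**(ii)** We are given $n+1$ examples $(u,s)\in\{\pm1\}^{N+k}\times\{\pm1\}$. Choose $i\in\{1,\dots,N\}$ uniformly. Append $N-1$ independent blocks of $k$ bits to each example. The first $i-1$ blocks have density $1+s\chi/2$, and the others are uniform. Apply one uniformly random permutation of the $Nd$ entries to all examples.

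Train on the first $n$ examples with labels $s/2$. Let $f$ be the prediction on the last example and $s$ its label. Accept with probability $(1+s[f])/2$.

Noisy parity examples produce randomly permuted contexts from $\nu_i$, with task sign $s$. Random labels produce the same from $\nu_{i-1}$. At $\nu_0$, the acceptance probability is $\frac12$. At $\nu_N$, equivariance gives
$$\tfrac18\ge\mathbb E([f]-s/2)^2\ge\tfrac14-\mathbb E\big[s[f]\big],$$
so the acceptance probability is at least $\frac12+\frac1{16}$. Averaging over $i$ telescopes to an advantage of at least $\frac1{16N}$. $\blacksquare$
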